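# Exact Linear-Size Covariance Steering for Linear Systems with Nonsingular Noise and Bounded Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how small an exact convex formulation of chance-constrained covariance steering can be, as a function of the horizon $N$, for a fixed plant with nonsingular Gaussian noise and bounded polytopic constraints. Known formulations either have size of order $N^2$, restrict the feedback, or are nonconvex. We construct a semidefinite program of size $O(N)$ that has the same feasible feedforward sequences and the same optimal cost as the problem over all causal affine policies. The initial covariance must be zero or at least the noise covariance, as it is in receding horizon operation. We also give a five-state plant for which linear size is optimal and every second-order cone formulation has size $\Omega(N^2)$, even under block-diagonal feedback. The constant in $O(N)$ depends on the plant and is large. A scalar example shows that the degree used by our construction must grow as the noise becomes small relative to the constraints.

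## 1 Introduction

A stochastic model predictive controller (SMPC) plans a feedforward sequence and a feedback policy at every sampling instant. Chance constraints couple the two, because the distance that the mean must keep from a constraint is proportional to a standard deviation that the feedback controls. The resulting program is solved online, so its growth with the horizon $N$ is a central concern.

Affine disturbance feedback makes this program convex [3, 4], and related exact liftings continue to appear [5]. These formulations carry the response of every state to every earlier disturbance, and they have order $N^2$ variables. The covariance steering-based SMPC (CS-SMPC) of Okamoto and Tsiotras [1] keeps convexity with only $O(N)$ gain variables by using the block-diagonal policy of [2]. The restriction can increase the cost or cause infeasibility, as the experiments in [10] show.

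A second approach takes the covariances as variables. Without chance constraints, it gives an exact semidefinite program (SDP) of size $O(N)$ [6, 7]. Chance constraints are nonconvex in these variables, and are linearized [8] or treated iteratively [9]. Kumagai and Oguri [10] propagate Cholesky factors instead, which moves the nonconvexity into the dynamics. They also show [11] that optimal history-dependent policies have Markovian realizations, and suggest that the convexity of the batch formulations may be due to their larger solution space. To our knowledge, no formulation for multivariable plants is at once exact, convex, and of linear size.

The contributions of this work are as follows.

First, we construct such a formulation for nonsingular noise and bounded constraint polytopes (Theorem 1). It covers both initializations used in [1], and the vehicle example of [1] satisfies both hypotheses. Under these conditions, convexity and linear size require no restriction of the affine policy.

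Second, we show the limits of this improvement. The authors of [1] regard the use of an SDP, rather than a linear or quadratic program, as a drawback caused by the terminal covariance constraint. We give one plant, satisfying our assumptions, for which that constraint is redundant. Its smallest semidefinite formulation has size $\Theta(N)$, while its smallest second-order cone formulation has size $\Theta(N^2)$ (Theorem 2).

Third, we show that the degree of the moments passed between stages must grow with the ratio of the admissible covariance to the noise covariance (Proposition 4). Polynomial growth suffices.

Our program is a sparse moment relaxation in the sense of [12, 13], and resembles the occupation measure relaxations of [14]. Finite convergence of moment relaxations is known for individual problems under nondegeneracy conditions [15]. Here a single order is exact for every horizon, with no constraint qualification. We borrow from Helton and Nie [16] the idea of obtaining uniform degree bounds from a matrix Positivstellensatz. The quadratic lower bound uses slack factorizations [17] and an orthogonality property of second-order cones that was exploited by Fawzi [18].

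Section 2 states the problem, and Section 3 develops three lemmas. Section 4 presents the formulation and proves its exactness. Section 5 gives the lower bounds, and Section 6 concludes.

## Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The vectors $e_i$ form the standard basis. A *factor* of $\Sigma$ is a square matrix $\Phi$ with $\Phi\Phi^\top=\Sigma$. We abbreviate standard deviation as sd, and sum of squares of polynomials as SOS.

## 2 Problem Statement

### 2.1 Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad x_0\sim\mathcal N(\mu_0,\Sigma_0),$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$, and the $w_k$ are standard Gaussian vectors, independent of each other and of $x_0$. The horizon is $N\ge2$.

An *affine policy* sets $u_k$ equal to $v_k$ plus a linear function of $(x_0-\mu_0,w_0,\dots,w_{k-1})$. The *block-diagonal* policies of [1] are the special case
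$$u_k=v_k+K_ky_k,\qquad y_{k+1}=Ay_k+Dw_k,\qquad y_0=x_0-\mu_0. \tag{1}$$

Let $V=(v_0,\dots,v_{N-1})$ and $F=[A\ \ B]$. Denote the mean and covariance of $(x_k,u_k)$ by $m_k=(\mu_k,v_k)$ and $Z_k$. The leading block of $Z_k$ is the state covariance $\Sigma_k$, and
$$\mu_{k+1}=Fm_k,\qquad \Sigma_{k+1}=FZ_kF^\top+DD^\top. \tag{2}$$

We write the state and input chance constraints together as
$$\Pr\big(\alpha_i^\top(x_k,u_k)\le\beta_i\big)\ge1-p_i,\qquad i=1,\dots,N_c,$$
with $p_i\in(0,1/2)$. Let $z_i>0$ be the $(1-p_i)$-quantile of the standard normal distribution, and put $\sigma_{k,i}=(\alpha_i^\top Z_k\alpha_i)^{1/2}$. The finite horizon problem of [1], posed over all affine policies, is
$$
\begin{aligned}
\min\quad & J_{\rm mean}(V)+\sum_{k=0}^{N-1}\langle \tilde Q,Z_k\rangle\\
\text{subject to}\quad & \alpha_i^\top m_k+z_i\sigma_{k,i}\le\beta_i\quad\text{for all } i \text{ and } 0\le k<N,\\
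&\mu_N\in\mathcal X_f^\mu,\qquad FZ_{N-1}F^\top+DD^\top\preceq\Sigma_f .
\end{aligned}\tag{3}
$$
Here $\tilde Q=\operatorname{blkdiag}(Q,R)\succeq0$, the set $\mathcal X_f^\mu$ is a polytope, and
$$J_{\rm mean}(V)=\sum_{k<N} m_k^\top\tilde Qm_k+\mu_N^\top P_{\rm mean}\mu_N,\qquad P_{\rm mean}\succeq0.$$

**Assumption 1.** $DD^\top\succ0$, and either $\Sigma_0=0$ or $\Sigma_0\succeq DD^\top$.

The two cases cover the measured and the predicted initial conditions of CS-SMPC.

**Assumption 2.** The polytope $\{\zeta:\alpha_i^\top\zeta\le\beta_i\text{ for all }i\}$ is nonempty and bounded.

From now on, we use state coordinates in which $DD^\top=I$. The chance constraints place $m_k$ in the polytope, and therefore bound every $\sigma_{k,i}$. The $\alpha_i$ span $\mathbb R^{n+n_u}$, so we may fix a number $\kappa$, independent of $N$, such that the chance constraints imply
$$\operatorname{tr}Z_k\le\kappa. \tag{4}$$

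### 2.2 Size of a Formulation

Let $\mathcal V_N$ be the set of sequences $V$ that are feasible in (3) for some affine policy. Let $\mathcal V_N^{\rm bd}\subseteq\mathcal V_N$ be the corresponding set for the policies (1).

**Definition 1.** A *conic formulation* of a set $\mathcal V$ is a description
$$\mathcal V=\{V:\ \text{there is }\omega\text{ with }(V,\omega)\in\mathcal E\text{ and }X_l(V,\omega)\in\mathcal K_l\text{ for all }l\},$$
where $\mathcal E$ is an affine subspace, the $X_l$ are affine maps, and the $\mathcal K_l$ are closed convex cones. Its *size* is $\sum_l\dim\mathcal K_l$.

The formulation is *semidefinite* if all the cones are positive semidefinite cones. It is a *second-order cone* formulation if all have the form $\{(t,y):\|y\|\le t\}$, in any dimensions. The latter class includes linear and convex quadratic constraints.

## 3 Mathematical Preliminaries

We first recall the reduction to state feedback, versions of which appear in [6, 11].

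**Proposition 1.** Let $Z_0,\dots,Z_{N-1}\succeq0$ have leading blocks $\Sigma_k\succ0$ satisfying (2), and lower left blocks $U_k$. Put $K_k=U_k\Sigma_k^{-1}$. The policy $u_k=v_k+K_k(x_k-\mu_k)$ produces joint covariances $Z_k'\preceq Z_k$.

*Proof.* By a Schur complement, $Z_k\succeq[I\ K_k^\top]^\top\Sigma_k[I\ K_k^\top]$. Hence $\Sigma_k'\preceq\Sigma_k$ implies $Z_k'\preceq Z_k$, which implies $\Sigma_{k+1}'\preceq\Sigma_{k+1}$. ∎

### 3.1 Contraction by the Noise

For $P\succ0$, define
$$\mathcal W_P(\Sigma,\Sigma_*)=\min\|P^{1/2}(\Phi-\Phi_*)\|_F^2,$$
where $\Phi$ and $\Phi_*$ range over the factors of $\Sigma$ and $\Sigma_*$. Either factor may be held fixed. This is a weighted, squared Bures–Wasserstein distance [19].

Throughout this section, $\bar\kappa\ge2$ and $\mathcal S=\{\Sigma:I\preceq\Sigma\preceq\bar\kappa I\}$.

**Lemma 1.** Let $\Psi,\Psi_*\in\mathbb R^{n\times q}$ be such that $\Sigma=\Psi\Psi^\top+I$ and $\Sigma_*=\Psi_*\Psi_*^\top+I$ lie in $\mathcal S$. Then
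$$\mathcal W_P(\Sigma,\Sigma_*)\le(1-1/\bar\kappa)\,\|P^{1/2}(\Psi-\Psi_*)\|_F^2.$$

*Proof.* Put $E=\Psi-\Psi_*$, $\Psi(t)=\Psi_*+tE$, and $\Sigma(t)=\Psi(t)\Psi(t)^\top+I$. Convexity of the spectral norm gives $\Sigma(t)\in\mathcal S$ for $t\in[0,1]$.

Let $C(t)=E\Psi(t)^\top\Sigma(t)^{-1}$, and solve $\dot\Phi=C\Phi$ with $\Phi(0)=\Sigma_*^{1/2}$. Both $\Phi\Phi^\top$ and $\Sigma(t)$ solve $\dot X=CX+XC^\top$ with the same initial value, so they are equal. Consequently,
$$\|\Psi(t)^\top\Sigma(t)^{-1}\Phi(t)\|^2=\|\Psi(t)^\top\Sigma(t)^{-1}\Psi(t)\|\le1-1/\bar\kappa .$$
Thus $\|P^{1/2}\dot\Phi\|_F\le(1-1/\bar\kappa)^{1/2}\|P^{1/2}E\|_F$. Integrating over $[0,1]$ proves the claim. ∎

### 3.2 Polynomial Approximation of the Distance

Next, we approximate $\mathcal W_P(\cdot,\Sigma_*)$ by a polynomial, with small *relative* error. In Section 4, $P$ will be a Riccati matrix on whose condition number we have no bound. The degree must therefore be independent of $P$.

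**Lemma 2.** There is an integer $d_0\le C_n\bar\kappa^2\log\bar\kappa$, with $C_n$ depending only on $n$, for which the following holds. For every $P\succ0$ and $\Sigma_*\in\mathcal S$, there are a factor $\Phi_*$ of $\Sigma_*$, an $n\times n$ polynomial matrix $G(\Sigma)$, and polynomials $\tau_1(\Sigma),\dots,\tau_n(\Sigma)$, all of degree less than $d_0$, such that:

a) $I-G^\top\Sigma G=\operatorname{diag}\big(\tau_i^2(3-\tau_i)/4\big)$ identically, and $|\tau_i|\le1$ on $\mathcal S$.

b) On $\mathcal S$, the polynomial $\psi(\Sigma)=\operatorname{tr}(\Phi_*^\top P\Sigma G(\Sigma))$ satisfies
$$0\le\langle P,\Sigma+\Sigma_*\rangle-2\psi(\Sigma)\le(1+1/\bar\kappa)\,\mathcal W_P(\Sigma,\Sigma_*).$$

*Proof.* Choose the factor $\Phi_*$ so that $\Phi_*^\top P\Phi_*$ is diagonal with nonincreasing entries. The substitutions
$$\Sigma\mapsto\Phi_*^{-1}\Sigma\Phi_*^{-\top},\qquad P\mapsto\Phi_*^\top P\Phi_*,\qquad G\mapsto\Phi_*^\top G$$
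preserve the quantities in a) and b). We may thus assume that $\Phi_*=\Sigma_*=I$, that $P=\operatorname{diag}(\pi_1,\dots,\pi_n)$ with $\pi_1\ge\dots\ge\pi_n>0$, and that the spectrum of $\Sigma$ lies in $[1/\bar\kappa,\bar\kappa]$. Below, $C$ denotes constants that are bounded, for fixed $n$, by a polynomial in $\bar\kappa$.

*Step 1: the optimal factor.* Put
$$S=(P\Sigma P)^{1/2},\qquad G^0=PS^{-1},\qquad \Phi=\Sigma G^0=P^{-1}S.$$
Then $(G^0)^\top\Sigma G^0=I$, and $\Phi$ is a factor of $\Sigma$. For any factor $\Phi'$, the singular values of $P\Phi'$ sum to $\operatorname{tr}S$, so $\operatorname{tr}(P\Phi')\le\operatorname{tr}S$. Hence
$$\mathcal W:=\mathcal W_P(\Sigma,I)=\langle P,\Sigma+I\rangle-2\operatorname{tr}S=\|P^{1/2}(\Phi-I)\|_F^2. \tag{5}$$
Row $i$ of $\Phi-I$ has norm at most $(\mathcal W/\pi_i)^{1/2}$, and the rows of $\Phi$ have norm at most $\bar\kappa^{1/2}$. The entries of $\Delta=\Sigma-I$ therefore satisfy
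$$\Delta_{ji}^2\le2\bar\kappa\,\mathcal W\,\frac{\pi_i+\pi_j}{\pi_i\pi_j}. \tag{6}$$

*Step 2: approximating $G^0$ column by column.* For $s>0$, let
$$R_s=(s^2I+P^2)^{-1/2},\qquad T_s=PR_s,\qquad X_s=T_s\Delta T_s.$$
Since $0\prec T_s\preceq I$, the spectrum of $X_s$ lies in $\mathcal I=[1/\bar\kappa-1,\bar\kappa-1]$. The formula $S^{-1}=\frac2\pi\int_0^\infty(s^2I+P\Sigma P)^{-1}ds$ gives
$$G^0=\frac2\pi\int_0^\infty T_s\big(I-(I+X_s)^{-1}X_s\big)R_s\,ds .$$

Let $\chi$ be a polynomial with $|\chi(x)-1/(1+x)|\le\eta$ on $\mathcal I$, where $\eta$ is chosen below. Truncating the geometric series in $1-(1+x)/\bar\kappa$ gives $\deg\chi=O(\bar\kappa^2\log(\bar\kappa/\eta))$. Define $G^1$ by replacing $(I+X_s)^{-1}$ with $\chi(X_s)$ in the integral. The coefficient integrals converge, so $G^1$ is a polynomial in $\Sigma$.

Denote the columns of $G^0$ and $G^1$ by $g_i^0$ and $g_i^1$. We have
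$$X_sR_se_i=\frac{\pi_i}{s^2+\pi_i^2}\,T_s\Delta e_i,$$
and $\frac2\pi\frac{\pi_i}{s^2+\pi_i^2}$ is a probability density on $(0,\infty)$. Jensen's inequality gives
$$\|g_i^1-g_i^0\|^2\le\eta^2\sum_j\Delta_{ji}^2\,\frac2\pi\int_0^\infty\frac{\pi_i}{s^2+\pi_i^2}\,\frac{\pi_j^2}{s^2+\pi_j^2}\,ds=\eta^2\sum_j\frac{\pi_j}{\pi_i+\pi_j}\Delta_{ji}^2 .$$
Using (6) and $\|\Delta\|\le\bar\kappa$, we obtain
$$\|g_i^1-g_i^0\|\le C\eta\, r_i,\qquad r_i=\min\{1,(\mathcal W/\pi_i)^{1/2}\}. \tag{7}$$
Note that $r_1\le\dots\le r_n$.

*Step 3: restoring orthogonality.* Apply the Gram–Schmidt process without division:
$$h_i=\Big(\prod_{j<i}\gamma_j\Big)g_i^1-\sum_{j<i}\Big(\prod_{l<i,\ l\ne j}\gamma_l\Big)(h_j^\top\Sigma g_i^1)\,h_j,\qquad \gamma_i=h_i^\top\Sigma h_i .$$
By induction, $h_i^\top\Sigma h_j=0$ identically for $i\neq j$.

The vector $h_i$ is a fixed polynomial in $(\Sigma,g_1^1,\dots,g_i^1)$, whose value at $(\Sigma,g_1^0,\dots,g_i^0)$ is $g_i^0$. Polynomials are Lipschitz on bounded sets. Hence (7) and the ordering of the $r_i$ give $\|h_i-g_i^0\|\le C\eta r_i$.

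Now put $\tau_i=\gamma_i-1$, and let $G$ have columns $g_i=(1-\tau_i/2)h_i$. This is one Newton–Schulz normalization step. It yields
$$|\tau_i|+\|g_i-g_i^0\|\le C\eta r_i,\qquad 1-g_i^\top\Sigma g_i=\tau_i^2(3-\tau_i)/4 .$$
This proves a) when $C\eta\le1$.

*Step 4: the error is of second order.* Since $S(G^0)^\top=P$,
$$2\operatorname{tr}S-2\psi=\big\langle S,\ (G-G^0)^\top\Sigma(G-G^0)+I-G^\top\Sigma G\big\rangle .$$
The second argument is positive semidefinite by a). Moreover, $S^2\preceq\bar\kappa P^2$ implies $S\preceq\bar\kappa^{1/2}P$, because the square root is operator monotone. Therefore
$$0\le2\operatorname{tr}S-2\psi\le C\sum_i\pi_i\big(\|g_i-g_i^0\|^2+\tau_i^2\big)\le C\eta^2\mathcal W .$$
Together with (5), this proves b) when $C\eta^2\le1/\bar\kappa$.

Both conditions on $\eta$ hold with $1/\eta$ polynomial in $\bar\kappa$. Step 3 multiplies the degree by a factor that depends only on $n$, which gives the bound on $d_0$. ∎

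### 3.3 Certificates of Bounded Degree

We use two published results.

**Proposition 2.**

a) (Schmüdgen [20].) Suppose finitely many polynomials have a compact real zero set. Every polynomial that is positive on this set is an SOS plus a polynomial combination of them.

b) (Scherer and Hol [21].) Every symmetric polynomial matrix that is positive definite on the closed unit ball equals $M_0^\top M_0+(1-\|x\|^2)M_1^\top M_1$ for some polynomial matrices $M_0,M_1$.

In both parts, *one degree bound serves any compact family of admissible data of bounded degree*. Indeed, the admissible data of a given maximal degree form an open convex set. A compact subset of it lies in the convex hull of finitely many of its points, and their certificates can be averaged.

The polynomials arising below vanish at a point, and their Hessians there can be arbitrarily ill-conditioned. The next lemma shows that the degree is nevertheless bounded.

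**Lemma 3.** Given integers $q,\delta$ and a number $c>0$, there is an integer $\delta'$ with the following property. Let $\Omega\in\mathbb R^{q\times q}$ be invertible, let $\rho>0$, and let $f$ be a polynomial of degree at most $\delta$ such that
$$c\|\Omega x\|^2\le f(x)\le\|\Omega x\|^2\qquad\text{for }\|x\|\le2\rho .$$
Then $f=f_0+(\rho^2-\|x\|^2)f_1$, where $f_0$ and $f_1$ are SOS of degree at most $\delta'$.

*Proof.* After scaling and rotating $x$, we may take $\rho=1$ and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_q)$ with $\omega_1\ge\dots\ge\omega_q>0$.

*Step 1: a quadratic form with bounded coefficients.* The polynomial $f$ has no constant or linear terms. Consider one of its monomials, and let $i\le j$ be its two smallest variable indices, counted with multiplicity. Set $x_l=0$ for $l<j$, $l\ne i$, and replace $x_i$ by $(\omega_j/\omega_i)x_i$.

The resulting polynomial is bounded by $\omega_j^2$ on the unit ball. Its coefficients are therefore at most $C\omega_j^2$ in absolute value, where $C=C(q,\delta)$. The original coefficient of the chosen monomial is thus at most $C\omega_i\omega_j$ in absolute value. It follows that
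$$f(x)=(\Omega x)^\top H(x)(\Omega x),$$
where $H$ is a symmetric polynomial matrix whose degree and coefficients are bounded in terms of $q$ and $\delta$.

*Step 2: making the form positive definite.* For $i<j$, put
$$b_{ij}(x)=x_ie_j-(\omega_j/\omega_i)x_je_i .$$
These vectors have bounded coefficients and satisfy $b_{ij}^\top\Omega x=0$. We claim that, for some $M=M(q,\delta,c)$,
$$H+M\sum_{i<j}b_{ij}b_{ij}^\top\succeq(c/2)I\quad\text{on the unit ball}. \tag{8}$$

Suppose not. For each $M=t\in\mathbb N$, choose data $(\Omega^t,H^t)$, a point $x^t$, and a unit vector $v^t$ that violate (8). Along a subsequence,
$$H^t\to H,\qquad x^t\to x,\qquad v^t\to v,\qquad \omega_j^t/\omega_i^t\to\varrho_{ij}.$$
Since the $H^t$ are bounded, $b^t_{ij}(x^t)^\top v^t\to0$. In the limit,
$$v^\top H(x)v\le c/2,\qquad x_iv_j=\varrho_{ij}x_jv_i\quad(i<j). \tag{9}$$

It suffices to find points $y^t\to x$ and scalars $\gamma^t$ with $\gamma^t\Omega^ty^t\to v$. The assumed lower bound at $y^t$ then gives $v^\top H(x)v\ge c$, contradicting (9).

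If $x=0$, take $y^t$ to be a sufficiently small multiple of $(\Omega^t)^{-1}v$. Otherwise, let $k$ be the first index with $x_k\ne0$. By (9),
$$\varrho_{ik}v_i=0\quad(i<k),\qquad v_j=\varrho_{kj}x_jv_k/x_k\quad(j>k).$$
Choose nonzero numbers $\lambda^t\to v_k/x_k$ such that
$$y_i^t:=\frac{\omega_k^t}{\omega_i^t}\,\frac{v_i}{\lambda^t}\to0\qquad(i<k).$$
This is possible even when $v_k=0$, by letting $\lambda^t$ tend to zero slowly. Put $y_j^t=x_j$ for $j\ge k$. Then $y^t\to x$ and $(\lambda^t/\omega_k^t)\Omega^ty^t\to v$, which proves (8).

*Step 3: the certificate.* The matrices in (8) lie in a compact family of admissible data for Proposition 2b. Multiply their certificates by $(\Omega x)^\top$ on the left and by $\Omega x$ on the right. ∎

## 4 The Linear-Size Formulation

### 4.1 Formulation

We describe one stage by the variables
$$L,Y\in\mathbb R^{n\times n},\quad K\in\mathbb R^{n_u\times n},\quad t\in\mathbb R,\quad s_i\in\mathbb R,\quad\theta_i\in\mathbb R^n\qquad(i=1,\dots,N_c).$$
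Define the polynomial matrices
$$\Sigma=LL^\top,\qquad Z=\begin{bmatrix}I\\K\end{bmatrix}\Sigma\begin{bmatrix}I\\K\end{bmatrix}^\top,\qquad\Sigma^+=FZF^\top+I .$$
The *stage equations* are
$$\Sigma=I+YY^\top,\qquad\operatorname{tr}Z+t^2=\kappa, \tag{10a}$$
$$L^\top[I\ \ K^\top]\alpha_i=s_i^2\theta_i,\qquad\|\theta_i\|^2=1. \tag{10b}$$
They express that $\Sigma\succeq I$, that $\operatorname{tr}Z\le\kappa$, and that $s_i^2=(\alpha_i^\top Z\alpha_i)^{1/2}$. The solutions $(L,Y,K,t)$ of (10a) form a compact set.

Fix integers $d_0\geq1$ and $d\ge2d_0$. The decision variables are $V$ and linear functionals $\mathcal L_0,\dots,\mathcal L_{N-1}$ on the polynomials of degree at most $2d$ in the stage variables. We require
$$\mathcal L_k(1)=1,\qquad\mathcal L_k(f^2)\ge0,\qquad\mathcal L_k(he)=0 \tag{11}$$
for every $f$ of degree at most $d$, every scalar stage equation $e=0$, and every $h$ with $\deg(he)\le2d$. For each $k$, this is one linear matrix inequality together with linear equations, all of a size independent of $N$.

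Consecutive stages are linked by the moments of the covariance:
$$\mathcal L_0(\psi(\Sigma))=\psi(\Sigma_0),\qquad\mathcal L_{k+1}(\psi(\Sigma))=\mathcal L_k(\psi(\Sigma^+))\qquad\text{whenever }\deg\psi\le d_0. \tag{12}$$

Put $\hat Z_k=\mathcal L_k(Z)$ and $\hat\sigma_{k,i}=\mathcal L_k(s_i^2)$. Both are *linear* in the decision variables. The program is
$$
\begin{aligned}
\min\quad & J_{\rm mean}(V)+\sum_{k=0}^{N-1}\langle\tilde Q,\hat Z_k\rangle\\
\text{subject to}\quad & (11),\ (12),\qquad\mu_{k+1}=Fm_k,\qquad\alpha_i^\top m_k+z_i\hat\sigma_{k,i}\le\beta_i,\\
&\mu_N\in\mathcal X_f^\mu,\qquad F\hat Z_{N-1}F^\top+I\preceq\Sigma_f .
\end{aligned}\tag{13}
$$

If $\Sigma_0=0$, every policy has $Z_0=0$ and $\Sigma_1=I$. In that case we omit $\mathcal L_0$, set $\hat Z_0=0$ and $\hat\sigma_{0,i}=0$, and start (12) at $k=1$ from the covariance $I$. This only shifts the time index, so the proofs below assume $\Sigma_0\succeq I$.

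**Theorem 1.** Let Assumptions 1 and 2 hold. There are integers $d_0$ and $d$, depending only on $n$, $n_u$, and upper bounds on $\kappa$, $\|F\|$, and $\max_i\|\alpha_i\|$, such that the following hold for every horizon, every initial condition allowed by Assumption 1, and all cost and terminal data.

a) Problems (3) and (13) have the same feasible sequences $V$.

b) For each such $V$, they have the same minimal cost.

In particular, for fixed plant and constraint data, Problem (3) is equivalent to an SDP of size $O(N)$. For fixed dimensions, $d_0$ is polynomial in the three upper bounds.

### 4.2 Proof of Exactness

Informally, (13) allows a stage to output a random covariance, and allows the next stage to replace its distribution by another with the same moments. By Lemma 2, the replacement can gain only a small fraction of the spread of that distribution. By Lemma 1, creating the spread costs a fixed fraction of it. The following proposition makes this precise.

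**Proposition 3.** There are $d_0$ and $d$ as in Theorem 1 such that, for every $N\ge1$ and all functionals satisfying (11) and (12), some affine policy has
$$Z_k\preceq\hat Z_k,\qquad\sigma_{k,i}\le\hat\sigma_{k,i}\qquad\text{for all }k<N\text{ and all }i. \tag{14}$$

*Proof.* Define
$$c_0=\max\{\kappa,\ \kappa^{1/2}\max_i\|\alpha_i\|\},\qquad\kappa_1=\kappa+(n+n_u)(c_0+1),$$
$$\rho=2(1+\|F\|)\kappa_1^{1/2},\qquad\bar\kappa=1+9\rho^2 .$$
Take $d_0$ from Lemma 2 with this $\bar\kappa$.

In this proof, a *bounded degree* is one bounded in terms of the quantities listed in Theorem 1. Write $f\equiv g$ if $f-g$ is a combination of the stage equations with multipliers of bounded degree. Call $f$ *certified* if $f\equiv f_0$ for an SOS $f_0$ of bounded degree. We take $d$ large enough to accommodate the certificates constructed in Steps 2 and 3. By (11), each $\mathcal L_k$ is then nonnegative on the polynomials certified there. Also by (11),
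$$\hat Z_k\succeq0,\qquad\operatorname{tr}\hat Z_k\le\kappa,\qquad\hat\sigma_{k,i}\ge0 .$$

*Step 1: a policy of nearly least violation.* We use induction on $N$. Apply the statement for $N-1$ to the first $N-1$ functionals, and use no feedback at the last step. For $N=1$, simply use no feedback. By (12), this policy has $\Sigma_{N-1}\preceq\mathcal L_{N-1}(\Sigma)$, and hence $\operatorname{tr}Z_{N-1}\le\kappa$. It therefore violates each inequality in (14) by at most $c_0$.

Fix $\eta>0$. For any policy, put $\varsigma_{k,i}=(\sigma_{k,i}^2+\eta^2)^{1/2}$. Let $a_1,\dots,a_J$ list all the numbers $\varsigma_{k,i}-\hat\sigma_{k,i}$ and all the eigenvalues of the matrices $Z_k-\hat Z_k$. Define
$$\Gamma=\eta\log\sum_{j}e^{a_j/\eta}=\eta\log\Big(\sum_{k,i}e^{(\varsigma_{k,i}-\hat\sigma_{k,i})/\eta}+\sum_k\operatorname{tr}e^{(Z_k-\hat Z_k)/\eta}\Big).$$
This is a smooth, coercive function of the feedback gains, so it has a minimizer. We mark the quantities of this minimizer with an asterisk. For small $\eta$, comparison with the preceding policy gives $\Gamma^*\le c_0+1$, and hence
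$$\operatorname{tr}Z_k^*\le\kappa_1 .$$

Introduce the weights
$$\lambda_{k,i}=e^{(\varsigma_{k,i}^*-\hat\sigma_{k,i}-\Gamma^*)/\eta},\qquad\Lambda_k=e^{(Z_k^*-\hat Z_k-\Gamma^*I)/\eta},\qquad H_k=2\Lambda_k+\sum_i\frac{\lambda_{k,i}}{\varsigma_{k,i}^*}\alpha_i\alpha_i^\top\succ0 .$$
The numbers $e^{(a_j^*-\Gamma^*)/\eta}$ form a probability vector, whose entropy is at most $\log J$. Therefore
$$\Gamma^*\le\sum_{k,i}\lambda_{k,i}(\varsigma_{k,i}^*-\hat\sigma_{k,i})+\sum_k\langle\Lambda_k,Z_k^*-\hat Z_k\rangle+\eta\log J. \tag{15}$$

At the minimizer, $\Gamma$ has the same gradient as $\frac12\sum_k\langle H_k,Z_k\rangle$, which is a strictly convex quadratic function of the gains. The minimizer is thus the linear quadratic regulator with stage weights $H_k$. Its gains $K_k^*$ and Riccati matrices satisfy $P_N=0$, $P_k\succ0$ for $k<N$, and
$$(H_k+F^\top P_{k+1}F)\begin{bmatrix}I\\K_k^*\end{bmatrix}=\begin{bmatrix}P_k\\0\end{bmatrix}, \tag{16}$$
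$$\sum_k\langle H_k,Z_k^*\rangle=\langle P_0,\Sigma_0\rangle+\sum_k\operatorname{tr}P_{k+1}. \tag{17}$$

*Step 2: a polynomial square root of $Z$.* For each $k<N$, apply Lemma 2 to $(P_k,\Sigma_k^*)$ to obtain $\Phi_k$, $G_k$, and $\psi_k$. Put $\psi_N=0$, and fix $k$.

The polynomials $3-\tau_i$ have degree less than $d_0$ and take values in $[2,4]$ on $\mathcal S$. Since $\mathcal S$ has nonempty interior, such polynomials form a compact family. They are therefore certified, by Proposition 2a applied to (10a).

Put $O_1=L^\top G_k(\Sigma)$. By Lemma 2a, $I-O_1^\top O_1\equiv EE^\top$ for a polynomial matrix $E$ whose degree and number of columns are bounded. Direct multiplication shows that
$$O=[\,O_1\quad O_1E\quad I-O_1O_1^\top\,]\qquad\text{satisfies}\qquad OO^\top\equiv I .$$
Define two matrices of equal size,
$$\Xi=\begin{bmatrix}I\\K\end{bmatrix}LO,\qquad\Xi_*=\begin{bmatrix}I\\K_k^*\end{bmatrix}[\,\Phi_k\quad0\quad0\,].$$
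Then $\Xi\Xi^\top\equiv Z$ and $\Xi_*\Xi_*^\top=Z_k^*$. By (16),
$$\langle\Xi_*,(H_k+F^\top P_{k+1}F)\Xi\rangle=\operatorname{tr}(\Phi_k^\top P_kLO_1)=\psi_k(\Sigma). \tag{18}$$

*Step 3: a certified Bellman inequality.* We add three kinds of certified polynomials.

First, put $\vartheta_i=\Xi_*^\top\alpha_i/\varsigma_{k,i}^*$, so that $\|\vartheta_i\|\le1$. By (10b), $\Xi^\top\alpha_i\equiv s_i^2O^\top\theta_i$ and $\|O^\top\theta_i\|^2\equiv1$. Hence
$$s_i^2-\vartheta_i^\top\Xi^\top\alpha_i\equiv\tfrac12s_i^2\big(\|O^\top\theta_i-\vartheta_i\|^2+1-\|\vartheta_i\|^2\big) \tag{19}$$
is certified.

Second, the following is certified:
$$\langle\Lambda_k,Z+Z_k^*\rangle-2\langle\Xi_*,\Lambda_k\Xi\rangle\equiv\|\Lambda_k^{1/2}(\Xi-\Xi_*)\|_F^2. \tag{20}$$

Third, we claim that
$$\psi_{k+1}(\Sigma^+)-\operatorname{tr}P_{k+1}-\langle F\Xi_*,P_{k+1}F\Xi\rangle \tag{21}$$
is certified. It vanishes for $k=N-1$. For $k<N-1$, write $P=P_{k+1}$ and $\Psi_*=F\Xi_*$. Then $\Psi_*\Psi_*^\top+I=\Sigma_{k+1}^*$ and $\|\Psi_*\|_F\le\rho/2$. For a free matrix variable $\Psi$ of the same size, put $\Sigma_\Psi=\Psi\Psi^\top+I$ and
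$$
\begin{aligned}
f(\Psi)&=2\big(\psi_{k+1}(\Sigma_\Psi)-\operatorname{tr}P-\langle\Psi_*,P\Psi\rangle\big)\\
&=\|P^{1/2}(\Psi-\Psi_*)\|_F^2-\big(\langle P,\Sigma_\Psi+\Sigma_{k+1}^*\rangle-2\psi_{k+1}(\Sigma_\Psi)\big).
\end{aligned}
$$
If $\|\Psi-\Psi_*\|_F\le2\rho$, then $\Sigma_\Psi\in\mathcal S$. Since $(1+1/\bar\kappa)(1-1/\bar\kappa)=1-\bar\kappa^{-2}$, Lemmas 1 and 2b give
$$\bar\kappa^{-2}\|P^{1/2}(\Psi-\Psi_*)\|_F^2\le f(\Psi)\le\|P^{1/2}(\Psi-\Psi_*)\|_F^2 .$$
Lemma 3 now yields
$$f=f_0+(\rho^2-\|\Psi-\Psi_*\|_F^2)f_1,$$
where $f_0$ and $f_1$ are SOS of bounded degree.

Substitute $\Psi=F\Xi$, so that $\Sigma_\Psi\equiv\Sigma^+$. By (10a),
$$
\begin{aligned}
\rho^2-\|\Psi-\Psi_*\|_F^2\equiv{}&\big(\rho^2-2\|\Psi_*\|_F^2-2\kappa\|F\|^2\big)+\|\Psi+\Psi_*\|_F^2\\
&+2\|F\|^2t^2+2\|(\|F\|^2I-F^\top F)^{1/2}\Xi\|_F^2 .
\end{aligned}
$$
The constant in parentheses is nonnegative, so this polynomial is certified. This proves the claim about (21).

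Add (19) with weights $\lambda_{k,i}$ to (20) and (21), and use (18). We conclude that
$$\sum_i\lambda_{k,i}s_i^2+\langle\Lambda_k,Z+Z_k^*\rangle+\psi_{k+1}(\Sigma^+)-\psi_k(\Sigma)-\operatorname{tr}P_{k+1} \tag{22}$$
is certified. None of the degree bounds depends on $N$, $k$, $\eta$, or the functionals.

*Step 4: summing over the horizon.* Apply $\mathcal L_k$ to (22) and sum over $k$. The terms in $\psi_k$ telescope by (12), and $\psi_0(\Sigma_0)=\langle P_0,\Sigma_0\rangle$ by Lemma 2b. Using (17), we get
$$\sum_{k,i}\lambda_{k,i}\hat\sigma_{k,i}+\sum_k\langle\Lambda_k,\hat Z_k+Z_k^*\rangle\ \ge\ \sum_k\langle H_k,Z_k^*\rangle=2\sum_k\langle\Lambda_k,Z_k^*\rangle+\sum_{k,i}\lambda_{k,i}\frac{(\sigma_{k,i}^*)^2}{\varsigma_{k,i}^*}.$$
We have $(\sigma_{k,i}^*)^2/\varsigma_{k,i}^*\ge\varsigma_{k,i}^*-\eta$ and $\sum_{k,i}\lambda_{k,i}\le1$. Hence (15) gives $\Gamma^*\le\eta(1+\log J)$.

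The minimizer therefore violates (14) by at most $\eta(1+\log J)$. Its gains stay bounded as $\eta\to0$, and any limit point satisfies (14). ∎

*Proof of Theorem 1.* Given a feasible point of (13), Proposition 3 provides a policy with the same $V$ that is feasible in (3) and costs no more.

Conversely, take a feasible policy in (3). By Proposition 1, we may replace it with a state feedback policy that has the same $V$, is feasible, and costs no more. By (4) and $\Sigma_k\succeq I$, each stage of this policy gives a solution of (10). Let $\mathcal L_k$ be evaluation at that solution. These functionals are feasible in (13), with the same cost. ∎

**Remark 1.** The gains can be recovered from a second SDP of size $O(N)$. After solving (13), find matrices that satisfy (2) and
$$0\preceq Z_k\preceq\hat Z_k,\qquad\alpha_i^\top Z_k\alpha_i\le\hat\sigma_{k,i}^2 .$$
The right-hand sides are now constants. This system is feasible by Proposition 3, and Proposition 1 turns any solution into an optimal state feedback policy.

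**Remark 2.** Proposition 3 does not involve the means. A known exogenous input, such as the road curvature in the vehicle example of [1], can therefore be added without changing the result.

## 5 Lower Bounds

This section gives two examples. The first shows that the degree $d_0$ in (13) must depend on $\kappa$. The second shows that linear size is optimal, and that second-order cones cannot achieve it. In both examples all $z_i$ equal one. Any other common risk level is obtained by scaling the means and the bounds $\beta_i$.

### 5.1 A Scalar Example

**Proposition 4.** There is an absolute constant $c>0$ with the following property. Whenever $\kappa>1$ and $1\le d_0\le c\sqrt{\kappa-1}$, there is a scalar instance with $N=2$ and $\|F\|^2=\kappa$, satisfying Assumptions 1 and 2 and (4), for which (3) is infeasible but (13) is feasible for every $d\ge2d_0$.

*Proof.* Put $a=\sqrt{\kappa-1}$. By Bernstein's theorem [22], the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $2d_0$ is at least $c/(2d_0)$, for an absolute constant $c>0$.

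We use the standard duality between approximation and moment matching, as in [23]. By the Hahn–Banach theorem, there is a signed measure on $[0,1]$ of total variation one that annihilates $1,x^2,\dots,x^{2d_0}$ and integrates $x$ to at least $c/(2d_0)$. Normalizing its positive and negative parts and rescaling gives random variables $X,X'\in[0,a]$ with
$$\mathbb EX^{2j}=\mathbb EX'^{\,2j}\quad(j\le d_0),\qquad b:=\mathbb EX\ge\mathbb EX'+ca/d_0\ge\mathbb EX'+1 .$$

Take $A=a$, $B=D=\Sigma_0=1$, and $\mu_0=0$. Impose $\pm u\le a-b$ and $\pm x\le b$ as chance constraints. Let $\mathcal X_f^\mu=\{0\}$, and let $\Sigma_f$ be large. Then (4) holds, because $b^2+(a-b)^2\le\kappa$.

A feasible policy would have $\operatorname{sd}(u_0)\le a-b$, and hence $\operatorname{sd}(x_1)\ge(b^2+1)^{1/2}>b$. Thus (3) is infeasible.

In (13), take $V=0$. Let $\mathcal L_0$ be the expectation over stage points with $(\Sigma,K)=(1,X-a)$. Let $\mathcal L_1$ be the expectation over stage points with $(\Sigma,K)=(1+X'^2,0)$. The first stage has $\Sigma^+=1+X^2$, so (12) holds. The chance constraints hold because $\mathbb E|X-a|=a-b$, $b\ge1$, and
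$$\mathbb E(1+X'^2)^{1/2}\le1+\mathbb EX'\le b. \qquad∎$$

### 5.2 A Five-State Example

Let $B=D=I_5$ and $x_0=0$, and let
$$A=\operatorname{blkdiag}\left(\begin{bmatrix}0&0\\1&0\end{bmatrix},\ M,\ 0\right),\qquad M=\frac12\begin{bmatrix}1&1\\0&1\end{bmatrix}.$$
In this subsection, superscripts on $x,u,v,w,y$ denote coordinates. The chance constraints are imposed on the half-spaces
$$x^1\le1,\qquad x^2\le2,\qquad u^2\pm u^3\le2,\qquad u^2\pm u^4\le2,\qquad x^5\pm x^3\le10, \tag{23}$$
and on $\pm x^j\le100$ and $\pm u^j\le100$ for all $j$. Let $\mathcal X_f^\mu$ be any fixed polytope containing the origin, and let $\Sigma_f=10^6I$.

None of these data depends on $N$, and Assumptions 1 and 2 hold. The terminal covariance constraint is redundant, since $\operatorname{tr}Z_{N-1}\le10^5$ and $\|F\|^2=2$. Disturbance feedback therefore gives a second-order cone formulation of $\mathcal V_N$ of size $O(N^2)$.

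**Theorem 2.** For this plant, let $N\ge5$ and $r=\lfloor(N-3)/2\rfloor$. Let $\mathcal V$ be any set with $\mathcal V_N^{\rm bd}\subseteq\mathcal V\subseteq\mathcal V_N$.

a) Every conic formulation of $\mathcal V$ has size at least $2r$.

b) Every second-order cone formulation of $\mathcal V$ has size at least $r^2$.

Consequently, the smallest semidefinite formulation of $\mathcal V_N$ has size $\Theta(N)$, and its smallest second-order cone formulation has size $\Theta(N^2)$.

*Proof.* We first identify an affine section of $\mathcal V$, and then count the cones needed to describe it.

*Step 1: the section.* Let $\mathcal H\subset\mathbb R^{r+1}$ be the $r$-dimensional space of vectors whose entries sum to zero. For $a,b\in\mathcal H$ and $f\in\mathbb R^r$, define $V(a,b,f)$ by
$$
\begin{aligned}
v_k^2&=1&&(0\le k\le N-2),\\
(v_k^3,v_k^4)^\top&=M^{k-r-1}(a_k,b_k)^\top&&(1\le k\le r+1),\\
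v_{r+1+j}^5&=10-f_j&&(1\le j\le r),
\end{aligned}
$$
with all other entries equal to zero.

Consider any feasible affine policy with this feedforward sequence, and put $w_{-1}=0$. For $k\le N-2$, the first two constraints in (23) allow $x_{k+1}^1$ and $x_{k+1}^2$ a variance of at most one. The fresh noise already contributes one. Hence
$$u_k^1=0,\qquad u_k^2=1-w_{k-1}^1 .$$

For $1\le k\le N-2$, the input constraints give $\operatorname{sd}(u_k^2\pm u_k^3)\le1\mp v_k^3$. These two bounds sum to $2=\operatorname{sd}(2u_k^2)$, so the triangle inequality in $L^2$ is tight. The same holds for $u_k^4$. It follows that
$$u_k^3=v_k^3(1+w_{k-1}^1),\qquad u_k^4=v_k^4(1+w_{k-1}^1).$$

At time $t_j=r+2+j\le N-1$, the state $x^3$ therefore equals
$$2^{-j}\sum_k(a_k+jb_k)w_{k-1}^1$$
plus an independent centered term. That term has variance $\sum_{i<t_j}4^{-i}(1+i^2)<3$. Let $c_j$ be one plus this variance.

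The last pair of constraints in (23) gives $f_j\ge\operatorname{sd}(x_{t_j}^5\pm x_{t_j}^3)$. Average the two squared inequalities and use $\operatorname{sd}(x_{t_j}^5)\ge1$. This yields
$$f_j\ge\varphi_j(a+jb),\qquad\varphi_j(\xi)=(4^{-j}\|\xi\|^2+c_j)^{1/2}. \tag{24}$$

Conversely, suppose that equality holds in (24) for every $j$. Since $y_k^1=w_{k-1}^1$, the policy
$$u_k=v_k+(0,-1,v_k^3,v_k^4,0)^\top y_k^1$$
has the form (1). For small $(a,b)$, it meets the constraints just used with equality, and it has $\mu_N=0$. All remaining inequalities are strict at $a=b=0$. Thus $V(a,b,f)\in\mathcal V_N^{\rm bd}$ for all $\zeta=(a,b)$ in some open neighborhood $\mathcal O$ of zero.

*Step 2: proof of a).* The set $\mathcal V$ is bounded, and by Step 1 its dimension is at least $2r$. Suppose that a formulation has smaller size. Then some direction in the affine hull of its feasible set changes $V$ but changes no $X_l$. Hence $\mathcal V$ contains a line, which is impossible.

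*Step 3: factoring the slack.* Take a second-order cone formulation of $\mathcal V$ and substitute $V=V(a,b,f)$. Restrict it to the affine hull of its feasible set, and replace each cone by its smallest face that contains all feasible values of $X_l$. Such a face is the whole cone, a ray, or zero. We obtain a strictly feasible second-order cone formulation of no larger size.

By conic duality, every affine function that is nonnegative on its feasible set has the form $\sum_l\langle X_l,Y_l\rangle$ with $Y_l\in\mathcal K_l$. Here we include one constant block $X_0=1\in\mathbb R_+$.

Apply this to the tangent inequalities of (24), and evaluate at the feasible points found in Step 1. With $\xi_j(\zeta)=a+jb$, we obtain
$$\varphi_j(\xi_j(\zeta))-\varphi_j(\theta)-\nabla\varphi_j(\theta)^\top(\xi_j(\zeta)-\theta)=\sum_l\langle X_l(\zeta),Y_{l,j}(\theta)\rangle \tag{25}$$
for all $\zeta\in\mathcal O$ and $\theta\in\mathcal H$, where $X_l(\zeta)$ and $Y_{l,j}(\theta)$ lie in $\mathcal K_l$.

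The lifted points and the multipliers can be chosen semialgebraically, and semialgebraic maps are $C^1$ on dense open sets [24]. Each $\xi_j$ is a surjective linear map. We can therefore fix $\zeta^0\in\mathcal O$ such that every $X_l$ is $C^1$ near $\zeta^0$ and every $Y_{l,j}$ is $C^1$ near $\xi_j(\zeta^0)$.

Differentiate (25) once in $\zeta$ and once in $\theta$, at $(\zeta^0,\xi_j(\zeta^0))$:
$$-\nabla^2\varphi_j\circ\xi_j=\sum_l(\mathrm DY_{l,j})^\top\mathrm DX_l. \tag{26}$$
The left side has rank $r$, because $c_j>0$ makes $\nabla^2\varphi_j$ positive definite. Say that cone $l$ *serves* $j$ if its term in (26) is nonzero. That term has rank at most $\dim\mathcal K_l$. Thus, for each $j$, the cones serving $j$ have total dimension at least $r$. The constant block serves no index.

*Step 4: no cone serves two indices.* A differentiable map from an open set into a closed pointed cone has zero derivative wherever it vanishes. Hence, if $l$ serves $j$, both $X_l(\zeta)$ and $Y_{l,j}(\xi_j(\zeta))$ are nonzero near $\zeta^0$. They are also orthogonal, since the left side of (25) vanishes at $\theta=\xi_j(\zeta)$ and every term on the right is nonnegative.

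Two nonzero orthogonal vectors in a second-order cone are positive multiples of $(1,y)$ and $(1,-y)$ for some unit vector $y$. Each therefore determines the direction of the other. It follows that, near $\zeta^0$, the direction of $X_l(\zeta)$ depends only on $\xi_j(\zeta)$.

Suppose that $l$ also serves $j'\ne j$. The same direction then depends only on $\xi_{j'}(\zeta)$. The pair $(a+jb,\ a+j'b)$ is a linear coordinate system for $\zeta$, so this direction is locally constant. The direction of $Y_{l,j}$ is then locally constant as well.

Thus $\langle X_l(\zeta),Y_{l,j}(\theta)\rangle$ vanishes on a neighborhood of $(\zeta^0,\xi_j(\zeta^0))$, and its term in (26) is zero. This contradicts the assumption that $l$ serves $j$.

The $r$ indices are therefore served by disjoint sets of cones, each of total dimension at least $r$. This proves b). The final statement follows from a), b), Theorem 1, and the disturbance feedback formulation. ∎

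**Remark 3.** Theorem 2 applies to the block-diagonal policies of [1] and to every larger class of affine policies. The parameterization (1) reduces the number of gain variables to $O(N)$. For this plant, however, no change of variables that retains $V$ can reduce the total dimension of the second-order cone constraints below order $N^2$.

## 6 Conclusions

For a fixed plant with nonsingular noise and bounded constraint polytopes, the finite horizon problem of CS-SMPC has an exact semidefinite formulation whose size is linear in the horizon. The formulation optimizes over all causal affine policies. Linear growth is optimal, and there is a plant on which second-order cone formulations require quadratic growth. Semidefinite constraints can therefore reduce the order of growth even when the terminal covariance constraint is redundant.

The result concerns the dependence on the horizon and is not yet a practical algorithm. The order $d$ is obtained by compactness, and the blocks are large. Proposition 4 shows that $d_0$ must grow at least like $\sqrt\kappa$ in the worst case. We have not considered nonlinear policies or closed-loop guarantees.

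Two questions are not settled here. One is whether low orders are already exact for typical plants. The other is whether, for a fixed controllable plant, $DD^\top\succ0$ can be weakened to the condition in [1] that the range of $D$ contains the range of $B$.
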